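\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Converse Bounds for the DD Algorithm\\Beyond Random Test Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the definite defectives (DD) algorithm for nonadaptive group testing with $n$ items and $k=\Theta(n^\theta)$ defectives, $0<\theta<1$. Its rate is known for particular random designs. We prove that the best rate of DD over all designs in which any two tests share at most $n/(k\ln^3 n)$ items is exactly $(\ln 2)\min\{1,(1-\theta)/\theta\}$. With no assumption on the design, we prove that DD is bounded away from capacity for $0.4\le\theta<1/2$.
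\end{abstract}

\section{Introduction}

In group testing, a few defective items are hidden in a large population, and we look for them by testing pools of items. A test is positive when its pool includes a defective, and is negative otherwise. In the nonadaptive version, every pool is chosen before any outcome is seen.

A scheme thus has two parts, a design and a detection algorithm. It is usual to fix a random design and ask how well an algorithm does on it. Here we fix the algorithm, namely the definite defectives (DD) algorithm of Aldridge, Baldassini, and Johnson \cite{ABJ}, and ask how much a better design could help.

Our notation is as follows. The defective set $\K$ is a uniformly random $k$-subset of the $n$ items, where $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. A design with $T$ tests assigns to each item $i$ the set $S_i\subseteq\{1,\dots,T\}$ of tests that contain it. For a collection $\Pi$ of items we put $S(\Pi)=\bigcup_{i\in\Pi}S_i$, so the set of positive tests is $S(\K)$. Limits are as $n\to\infty$, and we abbreviate
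\[ \ell=\ln\frac nk, \qquad \kappa=\ln k . \]

\begin{definition}
The \emph{rate} of a design is
\[ \frac{\log_2\binom nk}{T}\sim\frac{k\ell}{T\ln 2}. \]
An algorithm \emph{achieves} $R$ on a sequence of designs if their rate is at least $R-o(1)$ and the algorithm outputs $\K$ with probability $1-o(1)$.
\end{definition}

Designs may be random, provided they are independent of $\K$. In converse proofs we may fix a realisation, so there we treat them as deterministic.

Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick \cite{optimal} proved that the supremum of achievable rates over all designs and all algorithms, the \emph{capacity}, is
\begin{equation}\label{cap}
  C=\min\left\{1,\ \ln 2\,\frac{1-\theta}{\theta}\right\}.
\end{equation}

For DD with Bernoulli designs, Aldridge \cite{source} gave an upper bound on the rate that is about $0.853$ for small $\theta$, and deduced that DD falls short of the Bernoulli capacity for $\theta<0.407$. Scarlett and Johnson \cite{SJ} later showed that the rate $(\ee\ln 2)^{-1}\min\{1,(1-\theta)/\theta\}$ of \cite{ABJ} is exact for those designs. Johnson, Aldridge, and Scarlett \cite{JAS} showed that DD achieves every rate below
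\begin{equation}\label{ncc}
  \ln 2\,\min\left\{1,\ \frac{1-\theta}{\theta}\right\}
\end{equation}
on the random design with near-constant tests-per-item, and a matching converse for that design was given in \cite{thresholds}. See \cite{survey} for a survey.

Comparing \eqref{cap} with \eqref{ncc}, DD attains capacity for $\theta\ge1/2$. For $\theta<1/2$, each of the DD converses above concerns one random ensemble and uses the independence of its columns. They leave open whether an irregular, spatially coupled, or algebraic design could take DD past $\ln2\approx0.693$, or even up to capacity.

\begin{definition}\label{def:small}
A design has \emph{small overlaps} if any two distinct tests have at most $n/(k\ln^3 n)$ items in common. A random design has small overlaps if this holds with probability $1-o(1)$.
\end{definition}

A test that is positive about half the time has $\Theta(n/k)$ items, and two such tests chosen at random share $\Theta(n/k^2)$ items on average. Definition \ref{def:small} allows an overlap that is larger than this by a factor of $k^{1-o(1)}$. It requires no regularity of the test sizes or of the sizes $|S_i|$.

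Our first main result is that \eqref{ncc} is the best rate of DD over all designs with small overlaps, for every $\theta$ (Theorem \ref{main}). On such designs we also bound the number of defectives that DD finds at higher rates. Our second main result needs no assumption on the design: DD is bounded away from capacity whenever $0.4\le\theta<1/2$ (Theorem \ref{alldesigns}). So no choice of design extends the interval $[1/2,1)$ on which DD is optimal to a longer interval.

The closest earlier arguments for general designs are those of M\'ezard and Toninelli \cite{MT} and of \cite{optimal}. They use a correlation inequality to count items that appear only in positive tests, and we take from them the item weights that lead to the constant $\ln^2 2$. A large expected number of such items does not by itself defeat DD. The expectation could come from rare outcomes, and DD needs only one test for each defective to be free of them. Our main new tool, Lemma \ref{compare}, deals with both points by comparing the test outcomes with independent ones.

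\section{DD has rate at most $\ln 2$ when overlaps are small}

The DD algorithm has three steps.
\begin{enumerate}
  \item Discard every item that belongs to a negative test.
  \item Mark each item that is the only remaining member of some test.
  \item Output the marked items.
\end{enumerate}
For any set $W$ of tests, let $D(W)$ be the output when $W$ is taken as the set of positive tests. That is, $i\in D(W)$ if $S_i\subseteq W$ and some $t\in S_i$ lies in no set $S_j\subseteq W$ with $j\ne i$. The actual output is $\hat\K=D(S(\K))$, and it is always a subset of $\K$.

The \emph{load} of test $t$ is its expected number of defectives,
\[ \nu_t=\frac kn\,|\{i:t\in S_i\}| . \]
Let $g(\nu)=-\nu\ln(1-\ee^{-\nu})$, with $g(0)=0$. This function is continuous, tends to $0$ at infinity, and has maximum $g(\ln2)=\ln^2 2$.

\begin{theorem}\label{main}
Fix $\theta\in(0,1)$. For any sequence of designs with small overlaps and $T=O(k\ln n)$ tests,
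\begin{equation}\label{found}
  \EE|\hat\K|\le\frac1\ell\sum_{t=1}^T g(\nu_t)+o(k)\le\frac{T\ln^2 2}{\ell}+o(k).
\end{equation}
If also $\sum_t g(\nu_t)\le(1-\delta)k\ell$ for a fixed $\delta>0$, then $\PP(\hat\K=\K)\to0$.

In particular, the supremum of the rates that DD achieves on designs with small overlaps is
\[ \ln 2\,\min\left\{1,\ \frac{1-\theta}{\theta}\right\}. \]
\end{theorem}

The theorem covers any random design in which the $S_i$ are independent and contain a given pair of tests with probability at most $k^{-2}(\ln n)^{O(1)}$. Such a design has small overlaps, by a Chernoff bound and a union bound. Examples are Bernoulli designs with $p=O(1/k)$, the design of \cite{JAS}, and the spatially coupled design of \cite{optimal}. The theorem also covers Kautz--Singleton designs over a field of size $q=\Theta(k)$, as studied in \cite{TS}, since there two tests share at most $n/q^2$ items.

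For a Bernoulli design with $p=\nu/k$, all loads tend to $\nu$, and the theorem bounds the rate by $-\nu\log_2(1-\ee^{-\nu})$. For each $\nu$, this is strictly below the term
\[ \ee^{-\nu}\log_2\ee^\nu-\nu\ee^{-\nu}\log_2(1-\ee^{-\nu}) \]
in the bound of \cite{source}, because $-y\ln y<1-y$ for $y=1-\ee^{-\nu}$. (For that one ensemble, the exact result of \cite{SJ} is stronger still.)

At a rate $R>\ln 2$, the bound \eqref{found} says that on average DD finds at most a fraction $(\ln2)/R+o(1)$ of the defectives. For $\theta\le1/2$ this fraction is best possible: apply the design of \cite{JAS} to a fraction of the items just below $(\ln 2)/R$, and leave the rest untested.

\subsection{Preliminaries}

We say that item $i$ is \emph{found against} a set $W$ of tests if $i\in D(S_i\cup W)$. We use two immediate properties of $D$.
\begin{itemize}
  \item[(D1)] $|D(W)|\le T$, since a test marks at most one item.
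  \item[(D2)] If $S_i\subseteq W\subseteq W'$ and $i\in D(W')$, then $i\in D(W)$.
\end{itemize}

A \emph{Poisson sample of intensity $s$} is a multiset in which the items have independent Poisson multiplicities of mean $sk/n$. For fixed $s<1$, it has fewer than $k$ distinct items with probability $1-o(1)$, and given their number they form a uniform set. It can therefore be coupled with $\K$ so as to be contained in $\K$ with probability $1-o(1)$. The same is true, uniformly in $i$, when $\K$ is conditioned to contain an item $i$. For the Mecke equation, the marking theorem and the Harris inequality for Poisson processes, see \cite{LP}.

As in \cite{optimal}, we first remove very large tests.

\begin{lemma}\label{large}
Suppose $T=O(k\ln n)$. With probability $1-o(1)$, emptying every test of load greater than $2\ln n$ does not change $\hat\K$.
\end{lemma}

\begin{IEEEproof}
By the Chernoff bound for the hypergeometric distribution, such a test has at most one defective with probability at most $\ee\nu_t\ee^{-\nu_t}\le n^{-2+o(1)}$. So with probability $1-o(1)$ all of them have two or more. A test with two defectives neither discards nor marks any item.
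\end{IEEEproof}

From now on we assume $\nu_t\le2\ln n$ for all $t$. The average of $|S_i|$ is then $k^{-1}\sum_t\nu_t=O(\ln^2n)$. We call item $i$ \emph{light} if $|S_i|\le(\ln n)^{9/4}$. By Markov's inequality, all but $o(n)$ items are light.

\subsection{A comparison with independent outcomes}

This subsection does not refer to group testing. Let $V$ be a finite set, let $L\ge1$, and let $\F$ be a family of subsets of $V$, each of size at most $L$. A set \emph{avoids} $\F$ if it contains no member of $\F$ as a subset.

Consider a finite list of \emph{atoms} $A_j\subseteq V$ with rates $\mu_j\ge0$. Take a Poisson number of copies of each $A_j$, independently and with mean $\mu_j$, and let $Y$ be the union of all the copies. We call $Y$ the \emph{Poisson union} of the atoms. The atom $A_j$ is \emph{critical} if $Y$ avoids $\F$ and $Y\cup A_j$ does not.

The first lemma is a Poisson counterpart of the moment bounds for the sensitivity of bounded-width DNF formulas in \cite{GSTW}.

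\begin{lemma}\label{moments}
The total rate $M$ of the critical atoms satisfies $\EE\,\ee^{M/(2L)}\le2$.
\end{lemma}

\begin{IEEEproof}
Regard the copies as distinct points. Call a set $X$ of points \emph{blocking} if the union of the points outside $X$ avoids $\F$. Supersets of blocking sets are blocking. Hence $X$ is a minimal blocking set exactly when it is blocking and each of its points is critical once all of $X$ has been removed. By the multivariate Mecke equation, $\EE M^r$ equals $r!$ times the expected number of minimal blocking sets of size $r$, for each $r\ge1$.

There are never more than $L^r$ such sets, by the usual branching argument for hitting sets. For every non-blocking $X'$, fix a \emph{witness}: at most $L$ points outside $X'$ whose union contains a member of $\F$. If $X$ is a minimal blocking set and $X'\subsetneq X$, then $X'$ is non-blocking, and $X$ contains a point of its witness. So $X$ can be built from the empty set in $r$ steps, each of which adds a point from the witness of the current set. Each step has at most $L$ choices.

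Thus $\EE M^r\le r!\,L^r$, and $\EE\,\ee^{M/(2L)}\le\sum_{r\ge0}2^{-r}=2$.
\end{IEEEproof}

\begin{lemma}\label{compare}
Let $\lambda_t=\sum_{j:\,t\in A_j}\mu_j$ and $\Lambda=\sum_t\lambda_t$. Suppose that, for some $\eta>0$,
\begin{equation}\label{codeg}
  \sum_{j:\,t,u\in A_j}\mu_j\le\eta\lambda_t\lambda_u\qquad\text{for all }t\ne u.
\end{equation}
Let $0<\epsilon\le1/2$, and let $Z$ contain each $t\in V$ independently with probability $1-\ee^{-(1-\epsilon)\lambda_t}$. Then
\begin{multline*}
  \PP(Y\text{ avoids }\F)\le\PP(Z\text{ avoids }\F)\\
  +8L\big(1+\ln(1+\Lambda)\big)\,\ee^{-\epsilon/(8\eta L)}.
\end{multline*}
\end{lemma}

Note that the error term does not depend on the number of sets in $\F$.

\begin{IEEEproof}
We interpolate between $Z$ and $Y$. For $s\in[0,1]$, let $Y_s$ be the Poisson union of the atoms $A_j$ at rates $s\mu_j$, together with additional atoms $\{t\}$ at rates $(1-s)(1-\epsilon)\lambda_t$. Then $Y_0$ has the law of $Z$, and $Y_1$ has the law of $Y$. Put $G(s)=\PP(Y_s\text{ avoids }\F)$.

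Let $P$ be the set of $t$ for which $\{t\}$ is critical for $Y_s$, and let $\lambda(P)=\sum_{t\in P}\lambda_t$. Let $\rho$ be the sum of $\mu_j$ over the critical $A_j$. The derivative of the avoidance probability with respect to the rate of an atom is minus the probability that the atom is critical. Therefore
\begin{equation}\label{deriv}
  G'(s)=\EE\big[(1-\epsilon)\lambda(P)-\rho\big].
\end{equation}

Every $A_j$ that meets $P$ is critical. By the Cauchy--Schwarz inequality and \eqref{codeg},
\begin{align*}
  \lambda(P)^2&=\Big(\sum_j\mu_j|A_j\cap P|\Big)^2\le\rho\sum_j\mu_j|A_j\cap P|^2\\
  &\le\rho\big(\lambda(P)+\eta\lambda(P)^2\big),
\end{align*}
so $\rho\ge\lambda(P)/(1+\eta\lambda(P))$.

If $\lambda(P)\le\epsilon/\eta$, this shows that the quantity inside the expectation in \eqref{deriv} is at most $0$. Otherwise, both $\rho$ and $(1-\epsilon)\lambda(P)$ are at least $m=\epsilon/(2\eta)$, and so is the total critical rate
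\[ M=s\rho+(1-s)(1-\epsilon)\lambda(P). \]
We always have $(1-\epsilon)\lambda(P)\le\min\{\Lambda,M/(1-s)\}$. Hence, for $s<1$,
\[ G'(s)\le\min\left\{\Lambda\,\PP(M\ge m),\ \frac{\EE[M\mathbf 1_{M\ge m}]}{1-s}\right\}. \]
Both $1$ and $M$ are at most $4L\ee^{M/(4L)}$. So by Lemma \ref{moments}, both $\PP(M\ge m)$ and $\EE[M\mathbf 1_{M\ge m}]$ are at most $8L\ee^{-m/(4L)}$. The result follows by integrating, since
\[ \int_0^1\min\Big\{\Lambda,\frac1{1-s}\Big\}\,\mathrm ds\le1+\ln(1+\Lambda). \]
\end{IEEEproof}

\subsection{The converse}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Fix $\epsilon\in(0,1/4)$ and take $L=(\ln n)^{9/4}$. Let $\Pi'$ and $\Pi''$ be independent Poisson samples of intensities $1-2\epsilon$ and $\epsilon$, and let $\Pi$ be their sum. Let $\B$ be the set of tests with load at least $(\ln n)^{-1/8}$, and put $Y'=S(\Pi')\cap\B$.

We first construct a set $Z$ of tests with independent coordinates. Each copy of a light item $j$ in $\Pi''$ independently selects at most one test, choosing each $t\in S_j$ with probability $1/L$. Let $Y''$ be the set of selected tests outside $\B$. Then $Y'\cup Y''\subseteq S(\Pi)$. Let $\nu_t'\le\nu_t$ be the part of the load of $t$ due to light items. By the marking theorem, $Y''$ contains the tests $t\notin\B$ independently, with probabilities
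\[ p_t=1-\ee^{-\epsilon\nu_t'/L}. \]
Independently, let $Z'$ contain the tests $t\in\B$ independently, with probabilities
\[ p_t=1-\ee^{-c\nu_t},\qquad c=(1-\epsilon)(1-2\epsilon). \]
Put $Z=Z'\cup Y''$.

Give each light item the weight $w_i=\sum_{t\in S_i}\ln(1/p_t)$, so that $\PP(S_i\subseteq Z)=\ee^{-w_i}$. We claim that
\begin{equation}\label{weights}
  \frac kn\sum_{i\text{ light}}w_i\le\sum_t g(\nu_t)+\big(\omega(\epsilon)+o(1)\big)T,
\end{equation}
where $\omega(\epsilon)=\sup_\nu|g(c\nu)/c-g(\nu)|$. Note that $\omega(\epsilon)\to0$ as $\epsilon\to0$, since $g$ is continuous and vanishes at infinity. The left side of \eqref{weights} is the sum of $\nu_t'\ln(1/p_t)$ over the tests with $\nu'_t>0$. For $t\in\B$ the summand is at most $g(c\nu_t)/c$. For $t\notin\B$ it is at most $\nu_t'\ln(2L/(\epsilon\nu_t'))$, which is $o(1)$ uniformly because $\nu_t'<(\ln n)^{-1/8}$. This proves \eqref{weights}.

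Let $\G$ be the set of light items with $w_i\le(1-\epsilon)\ell$. We show that DD finds almost no defectives in $\G$. For a light item $i$ and a test $t\in S_i$, define
\[ \F_{it}=\{S_j\setminus S_i:\ j\text{ light},\ j\ne i,\ t\in S_j\}. \]
If $i$ is found against $W$, then $W$ avoids $\F_{it}$ for some $t\in S_i$.

The event that $Z$ avoids $\F_{it}$ depends only on $Z\setminus S_i$, so it is independent of the event $S_i\subseteq Z$. (A similar planting step appears in proofs of the spread lemma; see \cite{MNSZ}.) Both events occur exactly when $i$ is the only light item of test $t$ with $S_i\subseteq Z$. For a fixed $t$, this can happen for at most one $i$. Therefore
\[ \sum_{i\text{ light}:\ t\in S_i}\ee^{-w_i}\,\PP(Z\text{ avoids }\F_{it})\le1 . \]
Summing over $t$ gives
\begin{equation}\label{indep}
  \sum_{i\in\G}\sum_{t\in S_i}\PP(Z\text{ avoids }\F_{it})\le T\Big(\frac nk\Big)^{1-\epsilon}=o(n).
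\end{equation}

Next we pass from $Z$ to $Y'\cup Y''$. Condition on $Y''$. Apply Lemma \ref{compare} with $V=\B$, with atoms $S_j\cap\B$ of rate $(1-2\epsilon)k/n$, and with the family
\[ \{F\cap\B:\ F\in\F_{it},\ F\setminus\B\subseteq Y''\}. \]
Since the design has small overlaps, the left side of \eqref{codeg} is at most $(\ln n)^{-3}$. Also $\lambda_t\ge\frac12(\ln n)^{-1/8}$ on $\B$. So we may take $\eta=4(\ln n)^{-11/4}$, which gives $\eta L=4/\sqrt{\ln n}$. As $\Lambda\le2T\ln n$, the error term is $\exp(-\Omega(\sqrt{\ln n}))=o(1/L)$, uniformly in $i$, $t$ and $Y''$. There are at most $nL$ terms in \eqref{indep}, so
\begin{multline*}
  \sum_{i\in\G}\PP\big(i\text{ is found against }S(\Pi)\big)\\
  \le\sum_{i\in\G}\sum_{t\in S_i}\PP(Y'\cup Y''\text{ avoids }\F_{it})=o(n).
\end{multline*}
Given $i\in\K$, couple $\Pi$ to lie inside $\K$. By (D2),
\[ \PP(i\in\hat\K)\le\frac kn\Big(\PP\big(i\text{ is found against }S(\Pi)\big)+o(1)\Big). \]
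We conclude that
\begin{equation}\label{missed}
  \EE|\hat\K\cap\G|=o(k).
\end{equation}

By \eqref{weights} and Markov's inequality, the expected number of defectives outside $\G$ is
\begin{equation}\label{outside}
  \frac kn\big(n-|\G|\big)\le\frac{\sum_t g(\nu_t)+\omega(\epsilon)T}{(1-\epsilon)\ell}+o(k).
\end{equation}
Since $T/\ell=O(k)$ and $\epsilon$ is arbitrary, \eqref{missed} and \eqref{outside} give \eqref{found}.

Suppose now that $\sum_tg(\nu_t)\le(1-\delta)k\ell$. For small enough $\epsilon$ and large $n$, \eqref{outside} gives $|\G|\ge\delta n/2$. Then $|\K\cap\G|\ge\delta k/4$ with probability $1-o(1)$, whereas \eqref{missed} shows that $|\hat\K\cap\G|\ge\delta k/4$ with probability $o(1)$. Hence $\PP(\hat\K=\K)\to0$.

Since $g\le\ln^22$, this applies whenever the rate is at least a constant greater than $\ln2$. The upper bound $\ln2\,(1-\theta)/\theta$ is part of \eqref{cap}. Finally, the design of \cite{JAS} has small overlaps and achieves every rate below \eqref{ncc}.
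\end{IEEEproof}

We remark that a few items may be exempted from the overlap condition, because of a third property of DD.
\begin{itemize}
  \item[(D3)] If some items are withdrawn from all their tests, then every other defective that DD found before is still found.
\end{itemize}
Indeed, withdrawing items can only shrink the set of positive tests, so each test can only lose remaining members. Hence the bound $\EE|\hat\K|\le T\ln^22/\ell+o(k)$ still holds if the overlaps become small after $o(n)$ items are withdrawn.

\section{DD is suboptimal on every design for $0.4\le\theta<1/2$}

We now drop the overlap condition. For $\tau\in(0,1/2)$, write
\[ \beta(\tau)=\max_{\nu\ge0}\ \ee^{-(1-\tau)\nu}\Big(1+\nu\ln\frac1\tau\Big), \]
and note that $1\le\beta(\tau)\le1+\ln(1/\tau)$.

\begin{theorem}\label{alldesigns}
Fix $\theta\in(0,1/2)$. If DD achieves the rate $R$ on any sequence of designs, then for every $\tau\in(0,1/2)$,
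\begin{equation}\label{gap}
  R\left(1+\frac{1-2\theta}{1-\theta}\,\frac{R\ln2}{2\beta(\tau)}\right)\le\frac{\ln2}{1-\tau}\,\frac{1-\theta}{\theta}.
\end{equation}
In particular, for $0.4\le\theta<1/2$, the supremum of the rates achieved by DD is strictly less than the capacity \eqref{cap}.
\end{theorem}

The gap this gives is small. At $\theta=0.45$, for example, the choice $\tau=0.005$ gives $R<0.834$, while the capacity is $0.847$.

The idea of the proof is that DD has to find all $k$ defectives, so it must cope with any local event whose probability is well above $1/k$. We choose the event that most tests of an item are covered by other defectives. The item must then be identified largely from its few other tests, and an entropy bound shows that these do not suffice. The division of the tests into two parts is in the spirit of the straight-line bound of \cite{SGB}.

We use the following setting throughout the section. Suppose that DD achieves $R>0$; by \eqref{cap}, $R\le1$. Adding empty tests, we may assume $T\sim k\ell/(R\ln2)$. Apply Lemma \ref{large}, and then withdraw from their tests all items that are not light. We continue to regard these items as not light, and loads now refer to the resulting design. By (D3), DD still finds all light defectives with probability $1-o(1)$.

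Fix $\sigma\in(0,1-\tau)$. Let $\Pi_1$ and $\Pi_2$ be independent Poisson samples of intensities $\sigma$ and $\tau$, and put $Y_1=S(\Pi_1)$ and $Y_2=S(\Pi_2)$. Entropies are in nats, and $h$ is the binary entropy.

\subsection{An entropy bound}

For a set $F$ of tests, let $d_i(F)$ be the relative entropy of the law of $(S_i\cup Y_2)\cap F$ with respect to the law of $Y_2\cap F$. It is finite because $\PP(i\in\Pi_2)>0$. By data processing, it is increasing in $F$.

\begin{lemma}\label{entropy}
For every set $F$ of tests,
\[ \frac1n\sum_{i=1}^n d_i(F)\le\frac1k\sum_{t\in F}\Big(1+\nu_t\ln\frac1\tau\Big). \]
\end{lemma}

\begin{IEEEproof}
Let $N_i$ be the multiplicity of $i$ in $\Pi_2$, let $q=\tau k/n$ be its mean, and put $V=Y_2\cap F$. By the Mecke equation,
\[ m_i(y):=\EE[N_i\mid V=y]=q\,\frac{\PP\big((S_i\cup Y_2)\cap F=y\big)}{\PP(V=y)}. \]
A law of mean $m$ on the nonnegative integers has relative entropy at least $m\ln(m/q)-m+q$ with respect to the Poisson law of mean $q$. Averaging over $V$ gives
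\[ I(N_i;V)\ge\EE\Big[m_i(V)\ln\frac{m_i(V)}q\Big]=q\,d_i(F). \]
The $N_i$ are independent, so
\[ q\sum_i d_i(F)\le H(V)\le\sum_{t\in F}h(1-\ee^{-\tau\nu_t}). \]
To finish, use $h(p)\le p\ln(\ee/p)\le\tau+p\ln(1/\tau)$ and $1-\ee^{-\tau\nu_t}\le\tau\nu_t$.
\end{IEEEproof}

\subsection{Covering most tests of an item}

Give test $t$ the cost $c_t=-\ln(1-\ee^{-\sigma\nu_t})$. For a set $\U$ of tests, define
\[ b_i(\U)=\sum_{t\in S_i\setminus\U}c_t,\qquad \bar d_i(\U)=\EE\,d_i(\U\setminus Y_1). \]

\begin{lemma}\label{cover}
Fix $\delta>0$. Uniformly in $\U$, only $o(n)$ light items satisfy both
\[ b_i(\U)\le(1-\delta)\kappa\quad\text{and}\quad\bar d_i(\U)\le\ell-\kappa . \]
\end{lemma}

\begin{IEEEproof}
Let $\A$ be the set of light items that are not found against $Y_1\cup Y_2$, and let $\mathcal E$ be the event that $|\A|\le(n/k)\ln n$. We first show that $\PP(\mathcal E)\to1$. Take a further independent Poisson sample $\Pi_3$ of intensity $\gamma=(1-\sigma-\tau)/2$, and couple the sum of the three samples to lie inside $\K$ with probability $1-o(1)$. If $\mathcal E$ fails, then $\Pi_3$ meets $\A$ with conditional probability at least $1-n^{-\gamma}$. If it does so and the samples lie inside $\K$, then DD misses a light defective, by (D2). Hence $\PP(\mathcal E)\to1$.

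Let $\X$ be the set of items in the statement. Suppose for a contradiction that, along a subsequence and for some choices of $\U$, we have $|\X|=\Omega(n)$. For $i\in\X$, let $E_i$ be the event that $S_i\setminus\U\subseteq Y_1$. By the Harris inequality,
\begin{equation}\label{harris}
  \PP(E_i)\ge\ee^{-b_i(\U)}\ge k^{-1+\delta}.
\end{equation}
Define a law $\QQ$ by choosing $J$ uniformly from $\X$, and then drawing $(\Pi_1,\Pi_2)$ conditionally on $E_J$.

We claim that $\QQ(\mathcal E)\to1$. The event $E_i$ depends only on the multiplicities in $\Pi_1$ of the items in
\[ B_i=\{j:S_j\cap S_i\ne\emptyset\}. \]
Each item is in at most $(\ln n)^{9/4}$ tests, each of size at most $2(n/k)\ln n$. So it belongs to at most $\Delta=2(n/k)(\ln n)^{13/4}$ of the sets $B_i$. Let $f_i$ be the conditional probability of $\mathcal E$ given the multiplicities in $\Pi_1$ of the items in $B_i$. Each nonconstant term of the orthogonal (Hoeffding) decomposition of $\mathbf 1_{\mathcal E}$ appears in at most $\Delta$ of the $f_i$. Therefore $\sum_i\Var f_i\le\Delta$; this is the variance drop argument of \cite{MB}. By the Cauchy--Schwarz inequality,
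\[ \big(\PP(\mathcal E\mid E_i)-\PP(\mathcal E)\big)^2\le\frac{\Var f_i}{\PP(E_i)}. \]
By \eqref{harris}, the average of the right side over $\X$ is at most $\Delta k^{1-\delta}/|\X|=o(1)$. This proves the claim.

Using \eqref{harris} again,
\[ \QQ(J\in\A,\ \mathcal E)\le\frac{k^{1-\delta}}{|\X|}\,\EE\big[|\A|\mathbf 1_{\mathcal E}\big]=O(k^{-\delta}\ln n). \]
Together with the claim, this gives $\QQ(J\in\A)\to0$.

Now put $F=\U\setminus Y_1$ and $V=(S_J\cup Y_2)\cap F$. Under $\QQ$,
\[ S_J\subseteq Y_1\cup V\subseteq S_J\cup Y_1\cup Y_2 . \]
So by (D2), $J\in D(Y_1\cup V)$ whenever $J\notin\A$. By (D1), the pair $(\Pi_1,V)$ thus determines a list of at most $T$ items that contains $J$ with probability $1-o(1)$. Fano's inequality for lists gives
\begin{equation}\label{fano}
  I(J;\Pi_1,V)\ge\ln\frac{|\X|}{T}-o(\ln n)=\ell-o(\ell).
\end{equation}

On the other hand, this mutual information is at most the average relative entropy of the law of $(\Pi_1,V)$ given $J=i$ with respect to any fixed law. We take the law of $(\Pi_1,Y_2\cap F)$ under $\PP$. By the chain rule, the relative entropy for item $i$ is
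\[ \ln\frac1{\PP(E_i)}+\EE\big[d_i(\U\setminus Y_1)\bigm|E_i\big]. \]
The event $E_i$ is increasing in $\Pi_1$ and $d_i(\U\setminus Y_1)$ is decreasing. By the Harris inequality and \eqref{harris}, the last display is at most
\[ b_i(\U)+\bar d_i(\U)\le\ell-\delta\kappa . \]
Since $\kappa=\Theta(\ell)$, this contradicts \eqref{fano}.
\end{IEEEproof}

\subsection{The converse}

\begin{IEEEproof}[Proof of Theorem \ref{alldesigns}]
Let $a_i=\sum_{t\in S_i}c_t$. We bound the average of $a_i/\kappa$ from both sides. First,
\begin{equation}\label{upper}
  \frac1{n\kappa}\sum_ia_i=\frac{\sum_t g(\sigma\nu_t)}{\sigma k\kappa}\le\frac{\ln2}{\sigma R}\,\frac{1-\theta}\theta+o(1).
\end{equation}

For the lower bound, put $\beta_\sigma=\max_{\nu\ge0}\ee^{-\sigma\nu}(1+\nu\ln(1/\tau))$ and
\[ v_0=\lim_{n\to\infty}\frac{k(\ell-\kappa)}{T\beta_\sigma}=\frac{1-2\theta}{1-\theta}\,\frac{R\ln2}{\beta_\sigma}\in(0,1). \]
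Fix $v\in(0,v_0)$, and let $\U$ contain each test independently with probability $v$. A test $t$ lies in $\U\setminus Y_1$ with probability $v\ee^{-\sigma\nu_t}$. So by Lemma \ref{entropy}, the expectation of $n^{-1}\sum_i\bar d_i(\U)$ is at most $vT\beta_\sigma/k$. By Markov's inequality, the expected fraction of items with $\bar d_i(\U)>\ell-\kappa$ is at most $v/v_0+o(1)$.

Call an item \emph{regular} if it is light and all its tests have load at least $(\ln n)^{-2}$. The tests of smaller load contain at most $Tn/(k\ln^2n)=o(n)$ items in total, so all but $o(n)$ items are regular. Each test of a regular item has cost $O(\ln\ln n)$. If $i$ is regular and $a_i\le(1+v)\kappa$, then $b_i(\U)$ has mean at most $(1-v^2)\kappa$ and variance $O(\kappa\ln\ln n)$. By Chebyshev's inequality, $b_i(\U)\le(1-v^2/2)\kappa$ with probability $1-o(1)$, uniformly in such $i$.

Apply Lemma \ref{cover} with $\delta=v^2/2$. Among the items with $a_i\le(1+v)\kappa$, the expected number that fail to have $\bar d_i(\U)>\ell-\kappa$ is then $o(n)$. Therefore
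\[ \limsup_{n\to\infty}\frac1n\big|\{i:a_i\le(1+v)\kappa\}\big|\le\frac v{v_0}. \]
This holds for all $v\in(0,v_0)$, so in particular only $o(n)$ items have $a_i\le\kappa$. Integrating the tail and using Fatou's lemma,
\[ \liminf_{n\to\infty}\frac1{n\kappa}\sum_ia_i\ge1+\int_0^{v_0}\Big(1-\frac v{v_0}\Big)\mathrm dv=1+\frac{v_0}2 . \]
Comparing with \eqref{upper} and letting $\sigma\uparrow1-\tau$ gives \eqref{gap}.

For the last assertion, write $z=(1-\theta)/\theta$, so that $1<z\le3/2$. The left side of \eqref{gap} is continuous and increasing in $R$. It therefore suffices to show that each of the values $R=z\ln2$ and $R=1$ violates \eqref{gap} for some $\tau$.

At $R=z\ln2$, the inequality becomes
\[ \frac{(z-1)\ln^22}{2\beta(\tau)}\le\frac{\tau}{1-\tau}. \]
This is false for small $\tau$, because $\beta(\tau)\le1+\ln(1/\tau)$.

At $R=1$, take $\tau=0.01$. Then
\[ \beta(\tau)=\frac{\ln100}{0.99}\exp\Big(\frac{0.99}{\ln100}-1\Big)<2.13, \]
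and \eqref{gap} would imply
\[ 0.701z-1-0.162\,(1-1/z)\ge0 . \]
The left side is increasing for $z\ge1$ and equals $-0.0025$ at $z=3/2$, so this is false too.
\end{IEEEproof}

We have not determined the best rate of DD over all designs when $\theta<1/2$, and for small $\theta$ the bound \eqref{gap} is weaker than $R\le1$. By Theorem \ref{main} and the remark after its proof, a design that takes DD beyond $\ln2$ would have to place a positive proportion of its items in pairs of tests that share more than $n/(k\ln^3n)$ items. We do not know whether such a design exists.

\end{document}
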